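# Linear Convergence of Block Sparse Spectral Ascent: Generic Exponents, Unsafeguarded Polar Steps, and Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block sparse PCA in generalized-power form maximizes a sum of squared soft-thresholded responses over the Stiefel manifold. Solari proved that a safeguarded ascent for this objective converges, at a rate set by an unknown Kurdyka–Łojasiewicz (KŁ) exponent. We show that, for any fixed weights and thresholds, the exponent is $1/2$ at every critical point unless the data matrix lies on an algebraic hypersurface. Off that hypersurface, the safeguarded iterates converge linearly from every starting point. So do the loadings of the original full-polar iteration, with no line search and no rank or margin assumption. Those loadings converge on the exceptional data as well. For a fixed number of samples, rational parameters, and Gaussian-perturbed data, we prove an iteration bound that is polynomial in the number of variables and logarithmic in the accuracy. The usual genericity arguments do not apply, because critical points are nonisolated on an open set of data. We prove instead that a quadratic function is Morse–Bott on a generic fiber of a quadratic map. An example with rate $1/k$ shows that the exceptional set can have codimension exactly one.

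## 1. Introduction

The generalized power method of Journée, Nesterov, Richtárik and Sepulchre [1] computes several sparse components by alternating two operations. It thresholds the responses of the variables to the current scores, and it replaces the scores by a polar factor. The optimization takes place in sample space, so the method suits data with few samples and many variables.

Solari [2] recently separated the models behind this method and analyzed the squared-threshold model, called A-SQ. The main convergence result there, Theorem A8, concerns a Riemannian ascent with an Armijo safeguard. Its iterates converge to a critical point, finitely, linearly or sublinearly according to a KŁ exponent that is left undetermined. For components with different supports, a linear rate is tied to a strict threshold margin, a full-rank gradient, and a contractive Jacobian at the unknown limit. No last-iterate result is given for the full-polar iteration.

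One might expect these local hypotheses to hold at all critical points for almost all data. They do not. Example 7.2 gives an open set of matrices, each with an arc of fixed points. Along the arc the loadings vary and the Jacobian has eigenvalue one, and at its ends the margin is zero. A generic rate theorem therefore has to allow critical manifolds that meet threshold boundaries.

We use a different property of the model. Multiplying the data on the left by an invertible matrix amounts to changing the right-hand side of a quadratic constraint. For a fixed Lagrange multiplier, the stationarity equation of each quadratic piece is linear. These two facts force the pieces to be Morse–Bott for generic data, whatever the dimensions of their critical sets.

**Contributions.**

1. We prove that A-SQ has KŁ exponent $1/2$ everywhere for all data outside a hypersurface. The conclusion also holds generically within every prescribed row space (Theorem 5.2).
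2. For such data we obtain linear convergence from every start, an $O(\log(1/\varepsilon))$ iteration bound uniform over starts, and support recovery without a margin (Theorem 5.3, Corollary 5.4).
3. We remove the safeguard. The full-polar loadings converge for every data matrix and every choice of polar factors (Theorem 5.1), and they obey the same generic rates.
4. We prove smoothed polynomial bounds when the number of samples is fixed (Theorem 5.5).

**Organization.** Section 2 reviews earlier work. Sections 3 and 4 define the model and the algorithms. Section 5 states the results and Section 6 proves them. Section 7 treats hard thresholding and two examples.

## 2. Related Work

### 2.1 Convex maximization and polar iterations

Aktaş and Kroer [3] prove last-iterate convergence of unit-step Frank–Wolfe for smooth, strongly convex KŁ objectives. The polar iterations of Li and Zhang [4] and Li [5] converge under rank conditions on the gradient or after a shift. A-SQ is not strongly convex, and an inactive component makes its gradient rank deficient.

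Our proof of Theorem 5.1 is the standard finite-length argument [6, 7], applied to the loadings. Following a dual sequence in this way is familiar from difference-of-convex programming [8]. The passage from exponent $1/2$ to a linear rate is also standard [6]. The main new step is to establish that exponent.

### 2.2 Exponents under orthogonality constraints

Exponent $1/2$ is known on the Stiefel manifold for objectives $\operatorname{tr}(X^\top CXB)$ [9] and for $\ell_1$-norm PCA [10]. The pieces of A-SQ fall outside both classes: each column has its own quadratic form and a linear term.

On the sphere, the sharp general exponent is $3/4$. This was shown for quadratics by Gao et al. [11] and for piecewise linear-quadratic functions by Chen, Pan and Qi [12]. In that one-component case we obtain $1/2$ for every data matrix and all but finitely many thresholds. Reduction to pieces follows the practice of [12, 13]. Josz and Ouyang [14] treat nonisolated minimizers through constant-rank compositions and symmetries, and Feehan [15] studies the relation between exponent $1/2$ and the Morse–Bott property.

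### 2.3 Genericity and smoothed analysis

Classical generic second-order theory adds a linear perturbation to the objective [16, 17], which makes critical points isolated. Perturbing only the constraints gives constraint qualifications [18]. The closest generic rate theorem is that of Hu and Ye [19] for orthogonal tensor approximation, which rests on nondegeneracy of all KKT points. Example 7.2 rules out that route here.

We use the Gaussian model of Spielman and Teng [20]. Bounding the number of data points near a decision boundary is an idea from the smoothed analysis of $k$-means [21]. Our support test is an identification function in the sense of Facchinei, Fischer and Kanzow [22].

## 3. Problem Formulation

### 3.1 The squared-threshold objective

Fix $1\le m\le p$, weights $\mu_j>0$, and thresholds $\gamma_j\ge0$. The data matrix is $A=[a_1,\dots,a_n]\in\mathbb R^{p\times n}$. The scores $X=[x_1,\dots,x_m]$ range over $\mathrm{St}=\{X\in\mathbb R^{p\times m}:X^\top X=I\}$. Unmarked matrix norms are Frobenius norms.

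With $\mathcal S_\gamma(u)=\operatorname{sign}(u)(|u|-\gamma)_+$ and $N=\operatorname{Diag}(\mu_1,\dots,\mu_m)$, the loadings and the objective are

$$
Z(X)_{ij}=\mathcal S_{\gamma_j}(\mu_ja_i^\top x_j),\qquad F(X)=\|Z(X)\|^2 .
$$

The function $F$ is convex and continuously differentiable. Its ambient and Riemannian gradients are

$$
G(X)=2AZ(X)N,\qquad \operatorname{grad}F(X)=G(X)-X\operatorname{sym}(X^\top G(X)).
$$

Put $L=\|A\|_2\max_j\mu_j$. Then $Z$ is $L$-Lipschitz. On $\mathrm{St}$ we have $0\le F\le mL^2$ and $\|G\|\le2\sqrt mL^2$, and $\operatorname{grad}F$ is Lipschitz with constant $(2+4\sqrt m)L^2$.

### 3.2 Quadratic pieces and regular data

A *pattern* $s\in\{-1,0,1\}^{n\times m}$ defines the polynomial

$$
f_s(X)=\sum_{(i,j):\,s_{ij}\ne0}(\mu_ja_i^\top x_j-s_{ij}\gamma_j)^2 .
$$

At every $X\in\mathrm{St}$, including points with threshold ties,

$$
F(X)=f_s(X),\qquad \operatorname{grad}F(X)=\operatorname{grad}f_s(X)\qquad\text{for } s=\operatorname{sign}Z(X). \tag{1}
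$$

For a polynomial $f$, let $V(f)$ be its set of critical values on $\mathrm{St}$. This set is nonempty by compactness and finite by the semi-algebraic Sard theorem. Let $\kappa(f)$ be the largest $\kappa\in[0,1]$ such that

$$
\|\operatorname{grad}f(X)\|^2\ge\kappa\operatorname{dist}(f(X),V(f))\qquad\text{for all }X\in\mathrm{St}.
$$

We call $A$ **regular** if $\kappa(f_s)>0$ for every pattern $s$. By (1), a regular matrix admits $\kappa>0$ and a finite set $V\subset\mathbb R$ with

$$
\|\operatorname{grad}F(X)\|^2\ge\kappa\operatorname{dist}(F(X),V)\qquad\text{for all }X\in\mathrm{St}. \tag{2}
$$

Indeed, take $\kappa=\min_s\kappa(f_s)$ and $V=\bigcup_sV(f_s)$, where $s$ ranges over the patterns that occur as $\operatorname{sign}Z(X)$ on $\mathrm{St}$.

If $X_\star$ is critical, (2) gives $F(X_\star)\in V$. Near $X_\star$ the distance in (2) then equals $|F(X)-F(X_\star)|$. Thus (2) implies that $-F+\iota_{\mathrm{St}}$ has KŁ exponent $1/2$ at every critical point.

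## 4. Algorithms

Write $F_k,Z_k,G_k$ for the values at $X_k$, and let $r_k=\|\operatorname{grad}F(X_k)\|$. We ignore the trivial case $A=0$.

### 4.1 Full-polar iteration

The iteration of [1] chooses

$$
X_{k+1}\in\arg\max_{Y\in\mathrm{St}}\langle G_k,Y\rangle .
$$

Any maximizer is allowed. With $|G|=(G^\top G)^{1/2}$, the singular value decomposition shows that the maximizers are exactly the points of $\mathrm{St}$ satisfying

$$
G_k=X_{k+1}|G_k|. \tag{3}
$$

### 4.2 Safeguarded iteration

Fix $\bar t>0$ and $\sigma,\beta\in(0,1)$. The method analyzed in [2] sets $X_{k+1}=R_{X_k}(t_k\operatorname{grad}F(X_k))$. Here $t_k$ is the first of $\bar t,\beta\bar t,\beta^2\bar t,\dots$ for which $F_{k+1}\ge F_k+\sigma t_kr_k^2$. The retraction satisfies

$$
\|R_X(\xi)-X\|\le C_R\|\xi\|,\qquad\|R_X(\xi)-X-\xi\|\le C_R\|\xi\|^2
$$

for all tangent $\xi$. Since $\mathrm{St}$ is bounded, both estimates follow from the local second-order estimate assumed in [2].

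### 4.3 Common estimates

Let $d_k=\|Z_{k+1}-Z_k\|$ for the full-polar method, and $d_k=r_k$ for the safeguarded method.

**Lemma 4.1 (Sufficient ascent and relative error).** For either method there are $a,b>0$, independent of the run, such that

$$
F_{k+1}-F_k\ge ad_k^2,\qquad r_{k+1}\le bd_k,\qquad\|Z_{k+1}-Z_k\|\le bd_k. \tag{4}
$$

For the full-polar method one may take $a=1$ and $b=\max(1,2L)$. For the safeguarded method, also $\|X_{k+1}-X_k\|\le bd_k$. In that case $1/a$ and $b$ are bounded by polynomials in $L$ that depend only on $m,\bar t,\sigma,\beta,C_R$.

*Proof.* Write two scalars as $u=z+y$ and $u'=z'+y'$, with $z=\mathcal S_\gamma(u)$ and $z'=\mathcal S_\gamma(u')$. Since $zy=\gamma|z|$ and $|y'|\le\gamma$,

$$
z'^2-z^2-2z(u'-u)-(z'-z)^2=2z(y-y')\ge0 .
$$

Summing over entries gives

$$
F(Y)\ge F(X)+\langle G(X),Y-X\rangle+\|Z(Y)-Z(X)\|^2. \tag{5}
$$

For a full-polar step the inner product is nonnegative. By (3), $G_k$ is normal to $\mathrm{St}$ at $X_{k+1}$, so $r_{k+1}\le\|G_{k+1}-G_k\|\le2Ld_k$.

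For a safeguarded trial step $t$, (5) gives an increase of at least $tr_k^2-2\sqrt mL^2C_Rt^2r_k^2$. Therefore

$$
t_k\ge\underline t:=\min\Bigl\{\bar t,\ \frac{\beta(1-\sigma)}{2\sqrt mL^2C_R}\Bigr\},
$$

and we take $a=\sigma\underline t$. Moreover $\|X_{k+1}-X_k\|\le C_R\bar t\,r_k$. The remaining bounds follow from the Lipschitz constants of $Z$ and $\operatorname{grad}F$. ∎

The safeguarded case restates Lemmas A6 and A7 of [2]. For both methods, (4) implies that $F_k$ increases to a limit $F_\infty$ and that $d_k,r_k\to0$. We write $e_k=F_\infty-F_k$.

## 5. Theory

### 5.1 Whole-sequence convergence without a safeguard

**Theorem 5.1 (Full-polar loadings converge).** For every $A$, every $X_0$, and every choice of polar factors, $\sum_k\|Z_{k+1}-Z_k\|<\infty$. Let $Z_\star=\lim Z_k$ and $G_\star=2AZ_\star N$. Every accumulation point of $(X_k)$ is critical and has loadings $Z_\star$. If $\Pi$ is the orthogonal projector onto $(\ker G_\star)^\perp$, then

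$$
\bigl\|X_{k+1}\Pi-G_\star|G_\star|^\dagger\bigr\|=O(\|Z_k-Z_\star\|). \tag{6}
$$

In particular, $X_k$ converges when $G_\star$ has full column rank. The projector cannot be dropped in general. If $\gamma_m>\mu_m\max_i\|a_i\|$, the last score column may be negated at every step.

### 5.2 The generic exponent

Call a subset of a Euclidean space **thin** if it lies in the zero set of a nonzero polynomial. A thin set is nowhere dense and has measure zero.

**Theorem 5.2 (Exponent one half).** Fix any dimensions, weights and thresholds.

1. The nonregular matrices form a thin subset of $\mathbb R^{p\times n}$.
2. For every $A_0\in\mathbb R^{p\times n}$, the matrix $MA_0$ is regular for all $M\in\mathbb R^{p\times p}$ outside a thin set.
3. Almost every $A$ is regular for the thresholds $(t\gamma_1,\dots,t\gamma_m)$ for all but finitely many $t>0$. If $m=1$, this holds for every $A$.

Part 2 uses only $p^2$ parameters, however large $n$ is. It preserves all linear relations among the columns, so it covers low-rank data and duplicated variables.

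### 5.3 Linear convergence

**Theorem 5.3 (Linear rate from every start).** Suppose (2) holds, as it does for every $A$ outside a thin set. Put $\omega=a\kappa/b^2$ and $\varrho=(1+\omega)^{-1/2}<1$. The following hold for every $X_0$.

1. The safeguarded iterates converge to a critical point $X_\star$, and $\|X_k-X_\star\|=O(\varrho^k)$.
2. The full-polar loadings satisfy $\|Z_k-Z_\star\|=O(\varrho^k)$ for every choice of polar factors. The same rate holds in (6).
3. For either method and every $\varepsilon>0$,

$$
\#\{k\ge1:r_k>\varepsilon\}\le2|V|\Bigl(2+\frac1\omega\Bigr)\log\Bigl(1+\frac{mL^2b^2}{a\varepsilon^2}\Bigr). \tag{7}
$$

The constants hidden in $O(\cdot)$ may depend on the run. The factor $\varrho$ and the bound (7) do not.

### 5.4 Identification without a margin

**Corollary 5.4 (Residual test).** Assume (2), and let $Z_\star$ be the limit of the loadings of either method. For all large $k$,

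$$
\operatorname{supp}Z_\star=\{(i,j):|(Z_k)_{ij}|>\sqrt{r_k}\},
$$

and $Z_k$ and $Z_\star$ have the same signs on this set.

### 5.5 Smoothed complexity

**Theorem 5.5 (Polynomial bounds for fixed sample size).** Let $\Delta\ge2$ be an integer such that all $\Delta\mu_j$ and $\Delta\gamma_j$ are integers and $\mu_j,\gamma_j\le\Delta$. Let $\tau,\delta\in(0,1)$ and $A=\bar A+\tau\Xi$. Here $\bar A$ is any matrix with entries in $[-1,1]$, and $\Xi$ has independent standard Gaussian entries. Put $Q=n\Delta/(\tau\delta)$.

There is $C=C(p)$ such that, with probability at least $1-\delta$, inequality (2) holds with

$$
\kappa\ge Q^{-C},\qquad|V|\le Q^C,\qquad L\le Q^C .
$$

On this event $\varrho\le1-Q^{-C'}$. Moreover, for all $X_0$ and all $\varepsilon\in(0,1]$ simultaneously, at most $Q^{C'}\log(2/\varepsilon)$ iterates have $r_k>\varepsilon$. The exponent $C'$ depends only on $p$ and, for the safeguarded method, on $\bar t,\sigma,\beta,C_R$.

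## 6. Proofs and Extended Analysis

We use four standard facts from semi-algebraic geometry [23].

- **(T1)** A set defined by a first-order formula in polynomial inequalities is semi-algebraic. If the formula has integer coefficients, membership is determined by the signs of finitely many integer polynomials.
- **(T2)** A semi-algebraic set is a finite disjoint union of smooth semi-algebraic submanifolds.
- **(T3)** A semi-algebraic set with empty interior is thin. The critical values of a polynomial map restricted to a smooth semi-algebraic submanifold form a thin set.
- **(T4)** Let $\Gamma\subset\mathbb R^\ell\times\mathbb R$ be semi-algebraic with finite fibers over $\mathbb R^\ell$. Then $\mathbb R^\ell$ is, up to a thin set, a finite disjoint union of open semi-algebraic sets, over each of which $\Gamma$ is the union of the graphs of finitely many smooth semi-algebraic functions $v_1<v_2<\cdots$.

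### 6.1 Quadratic programs with generic right-hand side

A smooth function on a manifold is *Morse–Bott* if, near each critical point, its critical set is a submanifold whose tangent space at that point is the kernel of the Hessian.

**Theorem 6.1 (Generic Morse–Bott property).** Let $q:\mathbb R^D\to\mathbb R$ and $g:\mathbb R^D\to\mathbb R^\ell$ be polynomial maps of degree at most two. For every $c$ outside a thin set, $c$ is a regular value of $g$ and the restriction of $q$ to $g^{-1}(c)$ is Morse–Bott.

The objective $q$ is arbitrary and is not perturbed.

*Proof.* Consider the algebraic set

$$
\Sigma=\{(x,\lambda):\nabla q(x)=Dg(x)^\top\lambda\}.
$$

*Step 1: every critical point continues smoothly in $c$.* Partition $\Sigma$ into manifolds by (T2). By (T3), there is an open semi-algebraic set $\Omega_1$ with thin complement whose points are regular values both of $g$ and of $(x,\lambda)\mapsto g(x)$ on each of these manifolds.

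A submersion has a local section through each of its points. Hence through every $(x,\lambda)\in\Sigma$ with $g(x)\in\Omega_1$ there passes a smooth map, defined for $c$ near $g(x)$, with

$$
c\mapsto(x(c),\lambda(c))\in\Sigma,\qquad g(x(c))=c. \tag{8}
$$

Differentiating the last identity gives $Dg\,Dx=I$.

*Step 2: the multiplier is locally a function of $c$.* Let

$$
\Gamma=\{(g(x),q(x)):(x,\lambda)\in\Sigma,\ g(x)\in\Omega_1\}.
$$

The fiber of $\Gamma$ over $c\in\Omega_1$ consists of the critical values of $q$ on the manifold $g^{-1}(c)$. It is finite by (T3), so (T4) applies. For each resulting branch $v_i$, the set where $\operatorname{rank}\nabla^2v_i$ is not locally constant is semi-algebraic. It is nowhere dense, because rank is bounded and lower semicontinuous, and so it is thin. We obtain an open set $\Omega\subset\Omega_1$ with thin complement, on which the branches are smooth, distinct, and have Hessians of locally constant rank.

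Fix $c_0\in\Omega$ and $(x_0,\lambda_0)\in\Sigma$ with $g(x_0)=c_0$. Let $v$ be the branch with $v(c_0)=q(x_0)$. The branches are continuous and distinct, so $x_0$ has an open neighborhood $U$ such that $g(U)\subset\Omega$ and

$$
q(x)=v(g(x))\qquad\text{whenever }(x,\lambda)\in\Sigma,\ x\in U .
$$

Take a section (8) through any such pair. It satisfies $q(x(c))=v(c)$ locally, and therefore $\nabla v=Dx^\top\nabla q=Dx^\top Dg^\top\lambda=\lambda$. This is the classical sensitivity identity, now valid at all nearby critical points:

$$
\lambda=\nabla v(g(x))\qquad\text{whenever }(x,\lambda)\in\Sigma,\ x\in U. \tag{9}
$$

*Step 3: the critical set is a manifold.* Because $q$ and $g$ are quadratic, the matrix $H=\nabla^2q-\sum_i(\lambda_0)_i\nabla^2g_i$ is constant, and

$$
\mathcal A:=\{x:(x,\lambda_0)\in\Sigma\}=x_0+\ker H
$$

is an affine space. By the constant rank theorem, $E=\{c:\nabla v(c)=\lambda_0\}$ is an embedded submanifold near $c_0$. By (9), $g$ maps $\mathcal A\cap U$ into $E$.

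Now take a section (8) through $(x_0,\lambda_0)$. For $c\in E$ near $c_0$, (9) gives $\lambda(c)=\lambda_0$, so $x(c)\in\mathcal A$. Thus $g:\mathcal A\cap U\to E$ has a smooth local right inverse through $x_0$, and it is a submersion at $x_0$. Its fiber $\mathcal A\cap g^{-1}(c_0)$ is therefore a submanifold near $x_0$, with tangent space

$$
\ker H\cap\ker Dg(x_0). \tag{10}
$$

By (9) again, this fiber coincides in $U$ with the critical set of $q$ on $g^{-1}(c_0)$.

*Step 4: the Hessian has no further kernel.* The Hessian of the restricted function at $x_0$ is the form $H$ on $\ker Dg(x_0)$. A vector $\xi\in\ker Dg(x_0)$ lies in its kernel exactly when $H\xi=Dg(x_0)^\top y$ for some $y$. Differentiating the stationarity equation along the section gives $H\,Dx=Dg^\top D\lambda$ at $c_0$. Hence

$$
y=Dx^\top Dg^\top y=Dx^\top H\xi=D\lambda^\top Dg\,\xi=0 .
$$

So the kernel of the Hessian is exactly (10). ∎

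### 6.2 Transfer to the Stiefel manifold

**Lemma 6.2.** If a polynomial $f$ is Morse–Bott on $\mathrm{St}$, then $\kappa(f)>0$.

*Proof.* Near a critical point $\bar X$, choose coordinates $(u,w)$ in which the critical set is $\{w=0\}$. The function is constant on this set, and its Hessian in $w$ is invertible at $\bar X$. Taylor expansion gives $\|\operatorname{grad}f\|\ge c\|w\|$ and $|f-f(\bar X)|\le C\|w\|^2$ nearby. The required inequality follows near $\bar X$, since $f(\bar X)\in V(f)$. Near a noncritical point the gradient is bounded away from zero. Compactness gives a single constant. ∎

*Proof of Theorem 5.2.* We begin with part 2. Fix a pattern $s$, and let $f_s^0$ be its piece for the data $A_0$. The piece for $MA_0$ is $f_s(X)=f_s^0(M^\top X)$.

For $W\in\mathbb R^{p\times p}$, let $W_{[m]}$ denote its first $m$ columns. Apply Theorem 6.1 to

$$
q(W)=f_s^0(W_{[m]}),\qquad g(W)=WW^\top,
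$$

with $g$ taking values in the space of symmetric matrices. We obtain a nonzero polynomial $h_s$ such that $q$ is Morse–Bott on $g^{-1}(c)$ whenever $h_s(c)\ne0$.

Let $M$ be invertible with $h_s(M^\top M)\ne0$. The map $O\mapsto M^\top O$ is a diffeomorphism from the orthogonal group onto $g^{-1}(M^\top M)$, and

$$
q(M^\top O)=f_s(O_{[m]}).
$$

The map $O\mapsto O_{[m]}$ is a surjective submersion onto $\mathrm{St}$, so in suitable local coordinates it is a projection. Deleting variables on which a function does not depend preserves the Morse–Bott property. Hence $f_s$ is Morse–Bott on $\mathrm{St}$, and $\kappa(f_s)>0$ by Lemma 6.2.

Finally, $\det M\prod_sh_s(M^\top M)$ is a nonzero polynomial in $M$, because the matrices $M^\top M$ fill the open cone of positive definite matrices. This proves part 2.

For part 1, note that for $t\in[0,1]$ the statement $\kappa(f)\ge t$ reads

$$
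\forall X\in\mathrm{St}\ \ \exists Y\in\mathrm{St}:\quad\operatorname{grad}f(Y)=0,\quad t\,|f(X)-f(Y)|\le\|\operatorname{grad}f(X)\|^2. \tag{11}
$$

By (T1), the set $\mathcal B$ of nonregular matrices is semi-algebraic. Part 2 and Fubini's theorem show that $\{(M,A):MA\in\mathcal B\}$ has measure zero. Hence $M^{-1}\mathcal B$ has measure zero for some invertible $M$. So $\mathcal B$ has measure zero, and it is thin by (T3).

For part 3, the pairs $(A,t)$ at which regularity fails form a semi-algebraic set. It has measure zero by part 1. For almost every $A$, the exceptional $t$ therefore form a semi-algebraic null subset of the line, which is finite.

If $m=1$, the piece with threshold $t\gamma_1$ is $t^2f_s(x/t)$. It is a rescaled copy of the fixed quadratic $f_s$ on the sphere $\|y\|^2=t^{-2}$. Theorem 6.1 with $g(y)=\|y\|^2$ excludes only finitely many radii, and Lemma 6.2 applies to all the others. ∎

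### 6.3 Convergence and rates

*Proof of Theorem 5.1.* The Łojasiewicz inequality [24] states that an analytic function $f$ satisfies $\|\operatorname{grad}f(X)\|\ge c|f(X)-f(\bar X)|^\theta$ near each point $\bar X$, for some $c>0$ and $\theta\in[1/2,1)$. Apply it to each $f_s$ on $\mathrm{St}$. Compactness and (1) give common constants such that

$$
\|\operatorname{grad}F(X)\|\ge c\operatorname{dist}(F(X),V)^\theta\quad\text{on }\mathrm{St},\qquad V=\bigcup_sV(f_s).
$$

Since $r_k\to0$, we have $F_\infty\in V$, and $r_k\ge ce_k^\theta$ for large $k$.

If some $e_k$ vanishes, (4) shows that the loadings are constant from then on. Otherwise $bd_{k-1}\ge ce_k^\theta>0$ for large $k$. Concavity and (4) then give

$$
e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)\frac{e_k-e_{k+1}}{e_k^\theta}\ge\frac{(1-\theta)c}{b}\,\frac{d_k^2}{d_{k-1}}\ge\frac{(1-\theta)c}{b}\,(2d_k-d_{k-1}).
$$

Summation yields $\sum_kd_k<\infty$. The statement on accumulation points follows by continuity.

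The Araki–Yamagami inequality [25] states that $\bigl\||G|-|G'|\bigr\|\le\sqrt2\,\|G-G'\|$. With (3), it gives

$$
\bigl\|X_{k+1}|G_\star|-G_\star\bigr\|\le(1+\sqrt2)\|G_k-G_\star\|\le2(1+\sqrt2)L\,\|Z_k-Z_\star\| .
$$

Multiplying on the right by $|G_\star|^\dagger$ proves (6). ∎

*Proof of Theorem 5.3.* By (2), $F_\infty\in V$. Since $V$ is finite, $\operatorname{dist}(F_k,V)=e_k$ for large $k$. For such $k$,

$$
\kappa e_{k+1}\le r_{k+1}^2\le b^2d_k^2\le\frac{b^2}a(e_k-e_{k+1}),
$$

so $e_{k+1}\le\varrho^2e_k$. Since $d_k\le\sqrt{e_k/a}$,

$$
\sum_{l\ge k}d_l\le\frac{\sqrt{e_k/a}}{1-\varrho}\le\frac{r_k}{(1-\varrho)\sqrt{a\kappa}}. \tag{12}
$$

The middle term is $O(\varrho^k)$, and Lemma 4.1 gives parts 1 and 2.

For part 3, put $\alpha=a\varepsilon^2/b^2$. If $k\ge1$ and $r_k>\varepsilon$, then

$$
F_k-F_{k-1}\ge\frac a{b^2}r_k^2\ge\max\{\alpha,\ \omega\operatorname{dist}(F_k,V)\}.
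$$

Every $t\in[F_{k-1},F_k]$ therefore satisfies $\alpha+\operatorname{dist}(t,V)\le(2+1/\omega)(F_k-F_{k-1})$. Hence

$$
\int_{F_{k-1}}^{F_k}\frac{dt}{\alpha+\operatorname{dist}(t,V)}\ge\frac1{2+1/\omega}.
$$

These intervals lie in $[0,mL^2]$ and have disjoint interiors. The integrals therefore sum to at most

$$
\sum_{v\in V}\int_0^{mL^2}\frac{dt}{\alpha+|t-v|}\le2|V|\log(1+mL^2/\alpha).
$$

This proves (7). ∎

*Proof of Corollary 5.4.* By (4) and (12), $\|Z_k-Z_\star\|\le Cr_k\le\sqrt{r_k}$ for large $k$. So entries with limit zero eventually fail the test. Entries with nonzero limit eventually pass it with the correct sign, because $r_k\to0$. ∎

### 6.4 Quantitative bounds under Gaussian perturbation

In this subsection $C$ denotes constants that depend only on $p$ and may change from line to line. Every piece belongs to the space of polynomials of degree at most two on $\mathbb R^{p\times m}$, whose dimension does not depend on $n$. We identify such a polynomial with its coefficient vector.

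**Lemma 6.3 (Algebraic lower bound).** There are integer polynomials $P_1,\dots,P_J$ on this coefficient space, depending only on $p$ and $m$, such that $\kappa(f)>0$ implies

$$
\kappa(f)\ge(2+\|f\|)^{-C}\min\{|P_l(f)|:P_l(f)\ne0\}.
$$

Also $|V(f)|\le C$ for every $f$.

*Proof.* By (11) and (T1), membership in the graph $\{(f,t):t=\kappa(f)\}$ is determined by the signs of finitely many integer polynomials in $(f,t)$. Let the $P_l$ be their coefficients with respect to $t$.

Fix $f$. One of these polynomials must vanish at $t=\kappa(f)$ without vanishing identically in $t$. Otherwise all signs would be constant near $\kappa(f)$, and the graph would contain a vertical interval.

Thus $\sum_ic_i\kappa(f)^i=0$, where the $c_i$ are among the $P_l(f)$ and are not all zero. Let $i_0$ be the least index with $c_{i_0}\ne0$. Since $0<\kappa(f)\le1$,

$$
|c_{i_0}|\le\kappa(f)\sum_{i>i_0}|c_i|\le\kappa(f)(2+\|f\|)^C .
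$$

The same reasoning applies to the set $\{(f,t):t\in V(f)\}$, whose fibers are finite. Each critical value is a root of one of boundedly many nonzero polynomials of bounded degree. ∎

We also use the Carbery–Wright inequality [26]. If $u$ is a nonzero polynomial of degree at most $\nu\ge1$ in independent standard Gaussian variables, then

$$
\mathbb P\bigl(|u|\le t\,(\mathbb Eu^2)^{1/2}\bigr)\le C_0\nu\,t^{1/\nu}\qquad(t>0),
$$

where $C_0$ is an absolute constant.

*Proof of Theorem 5.5.* There are exponentially many patterns, and those that occur depend on $A$. We cover them by polynomially many labels, each of which determines a pattern without using a few designated columns of $A$.

*Step 1: a fixed pattern.* Regard $u_{l,s}=P_l(f_s)$ as a polynomial in the entries of $A$. The coefficients of $\Delta^2f_s$ are integer polynomials of degree at most two in those entries. So there is an integer $1\le\nu\le C$ such that every $u_{l,s}$ has degree at most $\nu$ and $\Delta^\nu u_{l,s}$ has integer coefficients.

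If $u_{l,s}\not\equiv0$, fix one of its monomials of maximal total degree. Let $I(l,s)$ index the columns of $A$ that appear in it, so that $|I(l,s)|\le\nu$.

Let $I\supset I(l,s)$, and freeze the columns outside $I$ at arbitrary values. Write $u_{l,s}$ as a polynomial in the remaining entries of $\Xi$. The chosen monomial divides no other monomial of $u_{l,s}$. It therefore remains of top degree, with a coefficient of absolute value at least $(\tau/\Delta)^\nu$. Expansion in Hermite polynomials shows that the conditional second moment is at least $(\tau/\Delta)^{2\nu}$. Thus, for every $\zeta>0$,

$$
\mathbb P\bigl(|u_{l,s}(A)|\le\zeta\ \big|\ a_i,\ i\notin I\bigr)\le C(\Delta/\tau)\,\zeta^{1/\nu}. \tag{13}
$$

*Step 2: few columns are close to a threshold.* Put $B=(6np/\delta)^{1/2}$. Since $\mathbb E\|A\|^2\le2np$, we have $\|A\|\le B$ except with probability $\delta/3$.

For $\eta\in(0,1]$, fix a deterministic $\eta$-net $\mathcal N\subset\mathrm{St}$ with at most $(3\sqrt m/\eta)^{pm}$ points. Call column $i$ *borderline* for $Y\in\mathcal N$ if

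$$
\bigl||a_i^\top y_j|-\gamma_j/\mu_j\bigr|\le B\eta\qquad\text{for some }j .
$$

Each $a_i^\top y_j$ is Gaussian with variance $\tau^2$. For fixed $Y$ these events are independent in $i$, and each has probability at most $2mB\eta/\tau$.

Let $K=pm+1$. The probability that some $Y\in\mathcal N$ has at least $K$ borderline columns is at most

$$
(3\sqrt m/\eta)^{pm}(2mnB\eta/\tau)^K=\eta\,(3\sqrt m)^{pm}(2mnB/\tau)^K .
$$

Choose $\eta=Q^{-C}$ so that this is at most $\delta/3$.

*Step 3: a union bound over labels.* A *label* is a triple $(Y,I,s')$ with $Y\in\mathcal N$, a set $I\subset\{1,\dots,n\}$ of size at most $K+\nu$, and $s'\in\{-1,0,1\}^{I\times m}$. There are at most $Q^C$ labels.

The pattern $s$ of a label equals $s'$ on the rows in $I$ and equals $\operatorname{sign}Z(Y)$ on the other rows. It depends only on the columns of $A$ outside $I$. Call the label *bad* if, for some $l$,

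$$
u_{l,s}\not\equiv0,\qquad I(l,s)\subset I,\qquad|u_{l,s}(A)|\le\zeta .
$$

Conditioning on the columns outside $I$ fixes $s$. By (13), a given label is bad with probability at most $CJ(\Delta/\tau)\zeta^{1/\nu}$. Choose $\zeta=Q^{-C}$ so that no label is bad, except with probability $\delta/3$.

*Step 4: conclusion.* Assume that none of the three exceptional events occurs. Assume also that $A$ is regular, which holds almost surely by Theorem 5.2.

Let $s=\operatorname{sign}Z(X)$ for some $X\in\mathrm{St}$, and take $Y\in\mathcal N$ within distance $\eta$ of $X$. Since $|a_i^\top(x_j-y_j)|\le B\eta$, the patterns $s$ and $\operatorname{sign}Z(Y)$ agree outside the set $I_0$ of borderline indices for $Y$. Hence $s$ is the pattern of a label, and at most $Q^C$ patterns occur.

If $P_l(f_s)\ne0$, then $u_{l,s}\not\equiv0$. With $I=I_0\cup I(l,s)$, the label $(Y,I,s|_I)$ has pattern $s$ and is not bad. Therefore $|P_l(f_s)|>\zeta$.

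Since $\|f_s\|\le Q^C$, Lemma 6.3 gives $\kappa(f_s)\ge Q^{-C}$ and $|V(f_s)|\le C$ for every pattern that occurs. This proves (2) with the stated constants, and $L\le\Delta B\le Q^C$. The remaining claims follow from Lemma 4.1 and Theorem 5.3. ∎

## 7. Algorithmic Variants and Special Cases

### 7.1 Hard thresholding

In this subsection the pieces $f_s$ are formed with zero thresholds. Given a nonempty family $\mathcal P$ of $0/1$ patterns and real costs $c_s$, consider

$$
F^{\mathrm H}(X)=\max_{s\in\mathcal P}\{f_s(X)-c_s\}.
$$

Fixed column cardinalities with zero costs give the reduced A-HT objective of [2]. Costs linear in the column cardinalities give the $\ell_0$ model of [1]. The iteration selects a maximizing pattern $s_k$ at $X_k$ and takes any polar factor of $G_k=\nabla f_{s_k}(X_k)$.

**Proposition 7.1.** Let $A$ be regular for zero thresholds. Then $F^{\mathrm H}(X_k)$ converges linearly from every start and under every tie rule. If $\liminf_k\sigma_{\min}(G_k)>0$, then $X_k$ also converges linearly.

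*Proof.* Write $F_k=F^{\mathrm H}(X_k)$ and $\varphi_k=f_{s_k}(X_{k+1})-c_{s_k}$. Let $d_k$ be the norm of $A^\top(X_{k+1}-X_k)N$ restricted to the support of $s_k$. Expanding the quadratic and using (3) gives

$$
F_{k+1}\ge\varphi_k=F_k+d_k^2+\tfrac12\bigl\|(X_{k+1}-X_k)|G_k|^{1/2}\bigr\|^2. \tag{14}
$$

As in Lemma 4.1, $\|\operatorname{grad}f_{s_k}(X_{k+1})\|\le2Ld_k$. With $\kappa=\min_s\kappa(f_s)$ and $V=\bigcup_s(V(f_s)-c_s)$, we get $\kappa\operatorname{dist}(\varphi_k,V)\le4L^2d_k^2$.

The common limit $F_\infty$ of $F_k$ and $\varphi_k$ therefore lies in $V$. For large $k$,

$$
e_{k+1}\le F_\infty-\varphi_k\le(4L^2/\kappa)(e_k-e_{k+1}),
$$

so $e_k$ decays geometrically. The last term of (14) is at most $e_k$, which proves the second claim. ∎

### 7.2 Persistent degeneracy

**Example 7.2 (Critical arcs on an open set of data).** Take $p=m=n=3$ and $\mu_j=\gamma_j=1$, and let $A$ be close to $A_0=6I+2\mathbf 1\mathbf 1^\top$. Wherever all entries of $A^\top X$ are at least $1$, the function $F$ and its gradient agree with those of

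$$
f(X)=\|A^\top X-\mathbf 1\mathbf 1^\top\|^2 .
$$

On $\mathrm{St}$ this equals $\|A\|^2+9-2\langle A\mathbf 1,X\mathbf 1\rangle$. Every point of the circle

$$
\mathcal C=\{X\in SO(3):X\mathbf 1=\sqrt3\,A\mathbf 1/\|A\mathbf 1\|\}
$$

minimizes $f$ on $\mathrm{St}$, and so is critical for $f$.

For $A=A_0$, the circle consists of the rotations about $\mathbf 1$, and $A_0^\top X=6X+2\mathbf 1\mathbf 1^\top$ on it. The smallest entry of this matrix is $2$ at the identity and $0$ at the half-turn. For every nearby $A$, the circle therefore contains an arc on which the smallest entry of $A^\top X$ exceeds $1$, with equality at the endpoints.

For $A=A_0$ we also have $X^\top\nabla f(X)=72I+48\,\mathbf 1\mathbf 1^\top$ on $\mathcal C$. This matrix remains symmetric and positive definite for nearby $A$. So the arc consists of full-polar fixed points with invertible gradient.

The loadings vary along the arc because $A$ is invertible. The Jacobian of the polar map has eigenvalue one in its interior, and the margin vanishes at its ends. Theorem 5.2 nevertheless gives exponent $1/2$ at all these points, for almost every such $A$.

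### 7.3 Sharpness of the exceptional set

**Example 7.3 (Rate $1/k$ in codimension one).** Take $m=1$, $\mu=1$, $\gamma=5$, and

$$
A=\begin{pmatrix}6&7\\4&-2\end{pmatrix},\qquad x=(\cos\phi,\sin\phi)^\top .
$$

Both responses are strictly active near $\phi=0$, and there $F=5-10\phi^3+O(\phi^4)$. The full-polar step is

$$
\tan\phi_{k+1}=\frac{10\cos\phi_k+20\sin\phi_k-10}{85\cos\phi_k+10\sin\phi_k-65},
$$

so $\phi_{k+1}=\phi_k-\tfrac34\phi_k^2+O(\phi_k^3)$. For small $\phi_0>0$ this gives $\phi_k\sim4/(3k)$, and hence $\|Z_k-Z_\star\|=\Theta(1/k)$.

At $(\phi,\gamma)=(0,5)$ we have $\partial_\phi F=\partial_\phi^2F=0$, $\partial_\phi^3F=-60$, and $\partial_\gamma\partial_\phi F=-4$. The implicit function theorem therefore solves $\partial_\phi F=\partial_\phi^2F=0$ for $(\phi,\gamma)$ as a function of the data. Every nearby $A'$ has a threshold $\gamma(A')$ with a cubic critical point, at which (2) fails.

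Thus the finitely many exceptions in part 3 of Theorem 5.2 cannot be removed. Moreover, $5A'/\gamma(A')$ is nonregular for $\gamma=5$. The nonregular set meets every ray through a neighborhood of $A$, so it has codimension exactly one.

## 8. Limitations

The limits are critical points, and we do not prove that they are local maximizers. For the full-polar method, no convergence is claimed for the part of the scores on $\ker G_\star$. Corollary 5.4 recovers the limiting support through a residual test; it does not show that the raw support stabilizes at zero margin.

The exponent in Theorem 5.5 comes from quantifier elimination and is not computed. That theorem is polynomial only for fixed $p$, and it assumes rational weights and thresholds. We give no efficient test for regularity of a particular matrix. The sum-of-norms model A-SUM of [2] is not piecewise quadratic and is not covered.

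## 9. Conclusion

Outside a hypersurface of data matrices, the sublinear cases of Theorem A8 in [2] do not occur. The linear rate holds from every start, needs no assumption on the limit, and extends to the loadings of the unsafeguarded iteration. It follows from a general fact: changing only the right-hand side of an equality-constrained quadratic problem generically makes it Morse–Bott. Whether the smoothed bound can also be made polynomial in $p$ remains open.
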